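# A Short Proof of What Cannot be Learned with Bethe Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of which marginals can be matched when a graphical model is trained with the Bethe approximation. Heinemann and Globerson proved that homogeneous binary marginals cannot be matched once they cross an explicit threshold, which involves the graph only through its numbers of nodes and edges. Their proof computes the Hessian of the Bethe entropy and simplifies a discriminant built from its entries. We give a proof that needs neither step. It reweights each pairwise marginal by a linear function of the sum of its two variables, and the threshold follows from the formula for the variance of a sum. The same argument covers marginals with zero entries, where the Hessian does not exist, and marginals that are not homogeneous.

---

Maximum likelihood learning in a graphical model returns parameters whose marginals agree with those of the data. When the partition function is intractable it is often replaced by its Bethe approximation, and marginals are computed with belief propagation (BP) [8]. Does the agreement with the data survive this replacement?

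Heinemann and Globerson [2] showed that it need not. Their main result (Lemma 3 in [2]) is a closed form condition, valid for any graph structure, under which no choice of parameters reproduces the given marginals. Rewritten in statistical terms, the condition says that the correlation across an edge exceeds $1/(\bar d-1)$, where $\bar d$ is the average degree. In the original proof this simple form appears only at the end, after a sequence of cancellations between rational functions.

Here we obtain it directly. The idea is to perturb the marginals multiplicatively, a technique we take from the work of Gohari and Anantharam in information theory [1]. Under such a perturbation the second derivative of an entropy is minus a variance, so the individual entries of the pairwise marginals never enter the calculation. Our contributions are:

- We prove the closed form bound of [2] from one variance and one covariance. The entire proof is in Section 3.2, and it uses only calculus in one variable.
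- We show that the argument also applies on the boundary of the local polytope, and without homogeneity.
- We give a direct proof of the remaining outer bound of [2], based on canonical parameters, and an example in which it excludes marginals that the Hessian does not.

Lemmas 1–3 are numbered to match their counterparts in [2].

## 1 The Bethe Approximation

Let $G=(V,E)$ be a graph with $N_V$ nodes, $N_E$ edges and degrees $d_i$. Each node carries a variable $x_i\in\{0,1\}$. The *local polytope* $\mathcal M_L$ consists of all collections $\boldsymbol\mu$ of distributions $\mu_i(x_i)$, $i\in V$, and $\mu_{ij}(x_i,x_j)$, $ij\in E$, such that $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. We call $\boldsymbol\mu$ *positive* if all its entries are.

Write $H(q)=-\sum_x q(x)\log q(x)$, with natural logarithms and $0\log 0=0$. The Bethe entropy, and the negative Bethe free energy for a real parameter vector $\boldsymbol\theta$, are:

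$$H_B(\boldsymbol\mu)=\sum_{ij\in E}H(\mu_{ij})-\sum_{i\in V}(d_i-1)H(\mu_i),\qquad F(\boldsymbol\mu;\boldsymbol\theta)=\boldsymbol\mu\cdot\boldsymbol\theta+H_B(\boldsymbol\mu). \tag{1}$$

The numbers $\mu_i(1)$ and $\mu_{ij}(1,1)$ are affine coordinates on $\mathcal M_L$. The Hessian of $H_B$ is taken in these coordinates, and is defined at positive points.

## 2 Bethe Learnable Marginals

Bethe inference maximizes $F(\cdot\,;\boldsymbol\theta)$ over $\mathcal M_L$. Empirical marginals $\bar{\boldsymbol\mu}$ can be matched only if they are the outcome of this maximization for some parameter.

**Definition 1** ([2]). *The set $\mathcal B_L$ of Bethe learnable marginals consists of those $\bar{\boldsymbol\mu}\in\mathcal M_L$ that are the unique maximizer of $F(\cdot\,;\boldsymbol\theta)$ for some $\boldsymbol\theta$.*

## 3 Conditions for Unlearnability

We now turn to outer bounds on $\mathcal B_L$. The main proof, in Section 3.2, is independent of the other two subsections.

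### 3.1 A Test Based on Canonical Parameters

The *canonical parameter* $\boldsymbol\theta^c$ of a positive $\bar{\boldsymbol\mu}$ has entries $\theta^c_i=\log\bar\mu_i$ and $\theta^c_{ij}=\log\big(\bar\mu_{ij}/(\bar\mu_i\bar\mu_j)\big)$. The first lemma says that no other parameter needs to be examined. It holds for any finite alphabets.

**Lemma 1.** *If a positive $\bar{\boldsymbol\mu}\in\mathcal M_L$ does not maximize $F(\cdot\,;\boldsymbol\theta^c)$, then $\bar{\boldsymbol\mu}\notin\mathcal B_L$.*

*Proof.* Suppose that $\bar{\boldsymbol\mu}$ maximizes $F(\cdot\,;\boldsymbol\theta)$. Take any $\boldsymbol\mu\in\mathcal M_L$ and put $\boldsymbol\delta=\boldsymbol\mu-\bar{\boldsymbol\mu}$. By local consistency, the derivative of $H_B$ at $\bar{\boldsymbol\mu}$ along $\boldsymbol\delta$ is

$$-\sum_{ij}\delta_{ij}\cdot\log\bar\mu_{ij}+\sum_i(d_i-1)\,\delta_i\cdot\log\bar\mu_i=-\boldsymbol\delta\cdot\boldsymbol\theta^c .$$

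Since $\bar{\boldsymbol\mu}$ is an interior maximizer, $\boldsymbol\delta\cdot(\boldsymbol\theta-\boldsymbol\theta^c)=0$. Hence $F(\cdot\,;\boldsymbol\theta)$ and $F(\cdot\,;\boldsymbol\theta^c)$ differ by a constant on $\mathcal M_L$, and $\bar{\boldsymbol\mu}$ maximizes both. □

### 3.2 The Closed Form Bound via Reweighting

By a *line through* $\bar{\boldsymbol\mu}$ we mean an affine map $t\mapsto\boldsymbol\mu^t$ with $\boldsymbol\mu^0=\bar{\boldsymbol\mu}$ and $\boldsymbol\mu^t\in\mathcal M_L$ for all small $|t|$. A double prime denotes the second derivative in $t$ at $t=0$.

**Lemma 2.** *If $H_B(\boldsymbol\mu^t)''>0$ on some line through $\bar{\boldsymbol\mu}$, then $\bar{\boldsymbol\mu}$ is not a local maximizer of $F(\cdot\,;\boldsymbol\theta)$ for any $\boldsymbol\theta$. For positive $\bar{\boldsymbol\mu}$, such a line exists exactly when the Hessian of $H_B$ at $\bar{\boldsymbol\mu}$ is not negative semidefinite.*

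*Proof.* The term $\boldsymbol\mu^t\cdot\boldsymbol\theta$ is affine in $t$, so $F(\boldsymbol\mu^t;\boldsymbol\theta)''=H_B(\boldsymbol\mu^t)''>0$. At a positive point every direction gives a line, and $H_B(\boldsymbol\mu^t)''$ is the quadratic form of the Hessian in that direction. □

To evaluate such derivatives, recall that the second derivative of $u\log u$ is $1/u$. So for distributions $q+tr$, with $r$ vanishing outside the support of $q$,

$$H(q+tr)''=-\sum_{x:\,q(x)>0}\frac{r(x)^2}{q(x)}. \tag{2}$$

Call $\bar{\boldsymbol\mu}$ *homogeneous* if $\bar\mu_i(1)=\mu_v$ at every node and $\bar\mu_{ij}(1,1)=\mu_e$ on every edge. The following is the main result of [2].[^1]

**Lemma 3.** *Let $2N_E>N_V$, and let $\bar{\boldsymbol\mu}\in\mathcal M_L$ be homogeneous with*

$$\mu_e>\frac{\big(1-\frac{N_V}{N_E}\big)\mu_v^2+\frac{N_V}{2N_E}\mu_v}{1-\frac{N_V}{2N_E}}. \tag{3}$$

*Then $\bar{\boldsymbol\mu}$ is not a local maximizer of $F(\cdot\,;\boldsymbol\theta)$ for any $\boldsymbol\theta$, and so $\bar{\boldsymbol\mu}\notin\mathcal B_L$. The Hessian of $H_B$ at $\bar{\boldsymbol\mu}$, whenever it is defined, is not negative semidefinite.*

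*Proof.* Let $(X,Y)$ be drawn from the common pairwise marginal $q$, and put

$$v=\operatorname{Var}X=\mu_v(1-\mu_v),\qquad c=\operatorname{Cov}(X,Y)=\mu_e-\mu_v^2 .$$

Multiplying Eq. 3 by $2N_E-N_V$ turns it into

$$(2N_E-N_V)\,c>N_V\,v. \tag{4}$$

In particular $c>0$, so $X$ is not constant and $v>0$. The centered sum $S=X+Y-2\mu_v$ satisfies

$$\mathbb E[S]=0,\qquad \mathbb E[XS]=\mathbb E[YS]=v+c,\qquad \mathbb E[S^2]=2(v+c).$$

Thus for $|t|<1/2$ the reweighted table $q^t=q\,(1+tS)$ is a distribution, and both of its marginals equal the Bernoulli distribution $p^t$ with mean $\mu_v+t(v+c)$. Placing $q^t$ on every edge and $p^t$ on every node gives a line $\boldsymbol\mu^t$ through $\bar{\boldsymbol\mu}$. By Eq. 2,

$$H(q^t)''=-\mathbb E[S^2]=-2(v+c),\qquad H(p^t)''=-\frac{(v+c)^2}{\mu_v}-\frac{(v+c)^2}{1-\mu_v}=-\frac{(v+c)^2}{v}.$$

Since $\sum_i(d_i-1)=2N_E-N_V$, we get

$$H_B(\boldsymbol\mu^t)''=(2N_E-N_V)\frac{(v+c)^2}{v}-2N_E(v+c)=\frac{v+c}{v}\Big[(2N_E-N_V)\,c-N_V\,v\Big].$$

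This is positive by Eq. 4, and Lemma 2 applies. □

[^1]: The condition $2N_E>N_V$ says that the denominator in Eq. 3 is positive. It is implicit in [2], where the last step divides by this quantity, and it is automatic when $G$ has no isolated nodes and the fraction is defined. It cannot be dropped. On a single edge plus an isolated node, the uniform marginals satisfy Eq. 3 and yet uniquely maximize $F(\cdot\,;\mathbf 0)$.

The choice of $S$ has a simple explanation. The positive contribution to $H_B(\boldsymbol\mu^t)''$ comes from the nodes, so we want to move the node means at the least cost on the edges. Any reweighting $q(1+tL)$ that moves them as ours does has $\mathbb E[LS]=\mathbb E[S^2]$. Its cost $\mathbb E[L^2]$ is then at least $\mathbb E[S^2]$, by Cauchy–Schwarz.

We note several consequences:

- With $\bar d=2N_E/N_V$, Eq. 4 reads $c/v>1/(\bar d-1)$. Any fixed pair $(\mu_v,\mu_e)$ with positive correlation is therefore unlearnable once the average degree is large enough. This is the conclusion about ferromagnets in [2].
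- All the marginals in Lemma 3 arise from a joint distribution. With probability $c/v$, let all variables copy one Bernoulli$(\mu_v)$ bit, and otherwise draw them independently with mean $\mu_v$. Since $c/v$ can be as large as $1$, every graph with $N_E>N_V$ has such unlearnable marginals.
- Heskes [3] proved that stable fixed points of BP are local maximizers of $F(\cdot\,;\boldsymbol\theta)$. As observed in [2], it follows that these marginals are never the beliefs at a stable fixed point.
- Reweighting leaves zero entries at zero. The proof therefore includes the case $\mu_e=\mu_v$, where there is no Hessian to compute.

### 3.3 Non-Homogeneous Marginals

After rescaling the variables, the same reweighting works when the marginals vary over the graph. Let $\rho_{ij}$ be the correlation coefficient of $x_i$ and $x_j$ under $\bar\mu_{ij}$.

**Lemma 4.** *Let $\bar{\boldsymbol\mu}\in\mathcal M_L$ have $0<\bar\mu_i(1)<1$ at every node and $\rho_{ij}>-1$ on every edge. The conclusions of Lemma 3 hold if*

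$$\sum_{ij\in E}\frac{2\rho_{ij}}{1+\rho_{ij}}>N_V. \tag{5}$$

See Appendix A for the proof. When all the $\rho_{ij}$ equal $c/v$, Eq. 5 is Eq. 4.

## 4 Related Work

The bounds in Lemmas 1–3 are due to Heinemann and Globerson [2]. The Hessian obstruction of Lemma 2 was also found by Pitkow, Ahmadian and Miller [5], who exhibit it on the complete graph with four nodes by computing an eigenvector. Their threshold $\mu_e>3/8$ at $\mu_v=1/2$ is a case of Eq. 3. They also solve the stationarity condition for $\boldsymbol\theta$, which is the step behind our proof of Lemma 1. Earlier, Mooij and Kappen [4] related the Hessian to the stability of BP in models with no external field.

The proof of Lemma 3 in [2] first lists the four types of nonzero entries of the Hessian. It evaluates the quadratic form on a vector equal to $1$ on nodes and to an unknown $z$ on edges, and takes the discriminant in $z$. It then substitutes the entries and reduces the resulting rational expression to Eq. 3, a calculation that is left to the reader. We keep the idea of a direction that is constant on nodes and constant on edges. Describing it as a reweighting removes the matrix, the unknown, the discriminant and the final reduction.

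A second route starts from the work of Watanabe and Fukumizu [7]. In the course of relating the Hessian to a graph zeta function, they eliminate its edge block and compute the Schur complement (Eq. 14 in [7]). Watanabe [6, Section 2.1] gives a compact derivation of this matrix. He optimizes out the pairwise marginals, identifies each edge term as a Legendre transform, and inverts a covariance matrix. The resulting normalized Hessian of the free energy has entries

$$A_{ii}=1+\sum_{j:\,ij\in E}\frac{\rho_{ij}^2}{1-\rho_{ij}^2},\qquad A_{ij}=-\frac{\rho_{ij}}{1-\rho_{ij}^2}\quad(ij\in E).$$

These entries sum to a negative number exactly when Eq. 5 holds. So for positive marginals Lemmas 3 and 4 also follow from their formula, and our contribution there is the proof. It requires no elimination, duality or matrix inversion, and it remains valid at $\rho_{ij}=1$, where $A$ is undefined.

Finally, perturbations of the form $q(1+tL)$, together with the identity $H''=-\mathbb E[L^2]$, were used by Gohari and Anantharam [1, Lemma 2] to bound alphabet sizes in broadcast channel problems. What we add is the choice $L=S$, which preserves local consistency and produces the threshold directly.

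## 5 An Example on the Grid

To compare the bounds, consider the $3\times3$ toroidal grid used in [2]. Here $N_V=9$ and $N_E=18$, so Lemma 3 excludes all correlations $c/v>1/3$. For the Hessian this constant is sharp. Indeed, on a connected $d$-regular graph, the Hessian of $H_B$ is negative definite at every positive point with all $|\rho_{ij}|<1/(d-1)$ [7, Corollary 1].

Learnability can fail earlier. Take $\mu_v=0.8$ and $\mu_e=0.69$, so that $\bar\mu_{ij}(0,0)=0.09$ and $c/v=5/16<1/3$. Let $\tilde{\boldsymbol\mu}$ be obtained from $\bar{\boldsymbol\mu}$ by exchanging the labels $0$ and $1$. The two points have the same Bethe entropy, and therefore

$$F(\tilde{\boldsymbol\mu};\boldsymbol\theta^c)-F(\bar{\boldsymbol\mu};\boldsymbol\theta^c)=0.6\Big(27\log\frac{0.8}{0.2}-18\log\frac{0.69}{0.09}\Big)=10.8\log\frac{24}{23}>0 .$$

By Lemma 1, $\bar{\boldsymbol\mu}\notin\mathcal B_L$. This is the familiar metastable state of a ferromagnet that is magnetized against its field. It shows that the outer bounds, which appeared to coincide on this grid in the numerical study of [2], are in fact different.

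## 6 Discussion

The closed form bound of Heinemann and Globerson is a comparison of two second derivatives. Along the reweighted line each of the $N_E$ edge entropies contributes $-2(v+c)$, and each of the $2N_E-N_V$ subtracted node entropies contributes $(v+c)^2/v$. Moment matching fails when the total is positive.

The argument is local, and it rules out even a local optimum at the empirical marginals. As Section 5 shows, a full description of $\mathcal B_L$ must also account for distant competitors. It would be interesting to find equally simple tests of that kind for non-homogeneous marginals.

## A Proof of Lemma 4

Let $\xi_i$ be the variable $x_i$ standardized to have mean $0$ and variance $1$ under $\bar\mu_i$, so that $\mathbb E[\xi_i\xi_j]=\rho_{ij}$ under $\bar\mu_{ij}$. For small $|t|$ define the distributions

$$\mu_i^t=\bar\mu_i\,(1+t\xi_i),\qquad \mu_{ij}^t=\bar\mu_{ij}\Big(1+t\,\frac{\xi_i+\xi_j}{1+\rho_{ij}}\Big).$$

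The mean of $\xi_i$ is $t$ under both, and likewise at $j$. A binary distribution is determined by its mean, so $\boldsymbol\mu^t$ is a line through $\bar{\boldsymbol\mu}$. Eq. 2 gives $H(\mu_i^t)''=-1$ and $H(\mu_{ij}^t)''=-2/(1+\rho_{ij})$. Therefore

$$H_B(\boldsymbol\mu^t)''=2N_E-N_V-\sum_{ij\in E}\frac{2}{1+\rho_{ij}}=\sum_{ij\in E}\frac{2\rho_{ij}}{1+\rho_{ij}}-N_V>0,$$

and Lemma 2 applies. □
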